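# The Price of Static Distortion in Privacy-Preserving Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated client can protect its update with static distortion, whose law is fixed in advance, or with learned distortion, whose law depends on the private data. We determine how much learning can gain under differential privacy when the static scheme may choose any encoder, noise law and decoder.

First, static distortion is universal. Every $(\varepsilon,\delta)$-private mechanism on finite sets, with small $\varepsilon$, is exactly a post-processing of a private release $f(D)+Z$ in which $Z$ is independent of the data. For one release, $\varepsilon$ grows by a factor $O(\log\frac1\delta\log\log\frac1\delta)$. Over many rounds, the construction meets the advanced composition bound up to a constant. Second, the single-release factor is optimal up to $\log\log\frac1\delta$ terms. Third, universality fails under pure privacy. For models described by $d$ bits and datasets of $n$ records, the best static mechanism has utility loss $\Theta(d^2/(\varepsilon n))$, whereas learned distortion attains $O(d/(\varepsilon n))$.

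## 1 Introduction

In federated learning (FL), clients keep their records and send model updates to a server. Updates can reveal records, so they are distorted before transmission. The usual distortion is static: the client computes a vector and adds noise from a distribution chosen without looking at the data.

Zhang et al. [1] argue that distortion should instead be learned. Their client draws noise and then optimizes it against its own loss, which gives large accuracy gains over static baselines. Their theorems concern optimization and an attack-specific leakage score, and they do not claim differential privacy. The question that motivates their work therefore remains: at equal privacy against every attacker, how much better can learned distortion be?

Beating a particular baseline cannot settle this, since the baseline may use the wrong noise law or add noise to the wrong representation. We compare learned distortion with the entire static class. The client may encode its data nonlinearly in any dimension, the noise may have any law, and the server may decode in any way.

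**Our Contributions.** First, we show that the static class can reproduce every learned mechanism.

- We give an exact simulation whose privacy cost does not depend on the model size or the number of records (Theorem 5.1).
- In a long federated protocol, the simulation satisfies the usual composition bound up to an absolute constant.

Second, we prove lower bounds against the whole class.

- Under pure privacy, static distortion loses a factor of order $d$ in utility, and this is tight (Theorem 5.2).
- Under approximate privacy with small $\varepsilon$, the factor is $\min\{d,\log(1/\delta)\}$, up to the logarithm of this quantity (Theorem 5.3).

Both lower bounds rest on the fact that translations commute. If a static release hides the shift between two datasets, then every mixture of its release distributions hides that shift too.

## 2 Related Work

**Data-Dependent Distortion.** The Laplace mechanism [2] is static. The exponential mechanism [3] and objective perturbation [4, 5] produce errors whose law depends on the data. Watkins and Arora [6] analyze finitely many gradient steps on a perturbed objective. The cost of adapting noise to an unknown covariance is studied in [7, 8].

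**Optimality of Additive Noise.** Remapping geometric noise is optimal for one counting query [9]. Data-independent noise is also known to be near-optimal for linear queries [10] and unbiased mean estimation [11]. Steinke [12] asked whether Gaussian noise on adaptively chosen low-sensitivity queries can match the exponential mechanism for selection. Leeman and Manurangsi [13] showed that it nearly can. Our lower bounds concern one release but allow every noise law. We know of no earlier selection lower bound that separates this class from general mechanisms, and of no earlier simulation of arbitrary mechanisms within it.

**Origins of the Techniques.** The simulation uses the Poisson functional representation [14]. Liu et al. [15] apply it to compress private mechanisms, but their client still samples from a data-dependent distribution. We also draw on correlated sampling for privacy [16], thresholded histograms [17], bounded noise [18], $\ell_\infty$ noise [19] and moment accounting [20].

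Lemma C.2 is a version of the entropy continuity argument of Polyanskiy and Wu [21]. Appendix D uses multilinear extensions [22] and a two-stage instance in the spirit of [23]. Lemma E.1 adapts the max-information bound of [24] and the score attack of [25]. Its use to bound coordinatewise distances was suggested by metric cotype [26].

## 3 Preliminaries

We fix one client, with dataset $D\in\mathcal X^n$. The record set $\mathcal X$ and the model set $\mathcal W$ are finite, as they are at any fixed numerical precision. Datasets are *neighbors* if they differ in one record.

**Threat Model.** The server is semi-honest and computationally unbounded. It sees everything the client transmits and all public randomness.

**Training Framework.** In each of $T$ rounds, the history of released models determines a *mechanism*, which is a family $(P_D)$ of distributions on $\mathcal W$. The client releases a fresh sample $W\sim P_D$. Writing $W=\breve W+\alpha$, with $\breve W$ the undistorted update, shows that this covers every rule for learning the distortion $\alpha$ within a round. We therefore call an arbitrary mechanism *learned*.

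| Notation | Meaning |
|---|---|
| $\mathcal L_D(w)$ | empirical loss of model $w$ |
| $\omega,\ f,\ Z,\ g$ | public seed, encoder, noise, decoder |
| $\mathrm{Hel}^2(P,Q)$ | $\int(\sqrt{dP}-\sqrt{dQ})^2$ |
| $c,\ C,\ C_0,\ C_1$ | positive absolute constants |

Logarithms are natural.

## 4 The Framework

**Definition 4.1 (Static mechanism).** A static mechanism consists of a random pair $(\omega,Z)$ whose law does not depend on $D$, an encoder $f(D,\omega)\in\mathbb R^N$, and a decoder $g$. The client releases
$$Y=(\omega,\ f(D,\omega)+Z),$$
and the server uses the model $g(Y)\in\mathcal W$. The dimension $N$ may depend on $\omega$. The mechanism is *seedless* if $\omega$ is constant.

Any randomness used by the decoder can be included in $\omega$.

**Utility Loss.** The utility loss of $w$ is $\mathcal L_D(w)-\min_{w'}\mathcal L_D(w')$.

**Privacy Leakage.** A release $Y$ is $(\varepsilon,\delta)$-differentially private (DP) if
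$$\Pr\nolimits_D(Y\in A)\le e^\varepsilon\Pr\nolimits_{D'}(Y\in A)+\delta$$
for all neighbors $D,D'$ and events $A$. For a static mechanism this is required of the whole release, because the server sees it. Report-noisy-max, for example, does not qualify at its usual noise level, since its privacy relies on hiding the noisy scores.

**The Optimization Problem.** Let $\mathcal W=\{0,1\}^d$, and let a record be any loss function $x:\mathcal W\to\{0,1\}$. Thus $\mathcal L_D=\frac1n\sum_i x_i$. Define $U_{\rm learn}$ as the infimum of all $a$ such that some $(\varepsilon,\delta)$-DP mechanism has utility loss at most $a$ with probability at least $2/3$ on every dataset. Define $U_{\rm static}$ in the same way using static mechanisms.

The exponential mechanism $P_D(w)\propto e^{-\varepsilon n\mathcal L_D(w)/2}$ is $(\varepsilon,0)$-DP. Its utility loss is at most $2(d\log2+\log10)/(\varepsilon n)$ with probability $0.9$ [3]. Hence
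$$U_{\rm learn}\le \frac{Cd}{\varepsilon n}.\tag{1}$$

## 5 Algorithm for Replacing Learned Distortion by Static Distortion

### 5.1 The Algorithm

Fix $\Lambda\ge10$ and put $L=\log(3+3\Lambda)$. Define
$$h(t)=\frac{t}{1+t}+\frac{\log(1+t)}{L}\quad(t\ge0),\qquad \psi(z)=h^{-1}(|z|).$$
Let $\nu_\Lambda$ be the distribution on $[-2,2]$ with density proportional to $e^{-\psi}$.

**Algorithm 1 (static simulation of a mechanism $(P_D)$).**

1. *Seed.* For each $w\in\mathcal W$, draw an independent rate-one Poisson process on $(0,\infty)$. The seed is the collection of labelled points $(w_j,\theta_j)$.
2. *Encoder.* Put $\tau_j(D)=\theta_j/P_D(w_j)\in(0,\infty]$ and $\tau_*(D)=\min_j\tau_j(D)$. Set
$$f_j(D)=\Big(5-\log\frac{\tau_j(D)}{\tau_*(D)}\Big)_+ .$$
Call $j$ *active for $D$* if $f_j(D)>0$. The coordinates are the almost surely finitely many $j$ that are active for some dataset.
3. *Release.* Send $f_j(D)+Z_j$ in every coordinate, with independent $Z_j\sim\nu_\Lambda$.
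4. *Decoder.* Output the label $w_j$ of the largest received coordinate.

On average only a constant number of coordinates are active for a given dataset. Bounded noise lets the server find one of them, however many inactive coordinates there are.

### 5.2 Main Results

**Theorem 5.1 (Universality).** Let $0<\varepsilon\le c/L$. Consider a $T$-round protocol in which every mechanism the client may use is $(\varepsilon,\delta)$-DP. Let $\kappa$ be the smaller of $\varepsilon$ and the supremum of $\mathrm{Hel}(P_D,P_{D'})$ over these mechanisms and all neighbors. Replace each mechanism by Algorithm 1. Then:

1. The decoded models have exactly the joint law of the original releases.
2. The full transcript, including seeds, is $(\varepsilon',\delta')$-DP, where
$$\varepsilon'=C\big(T\kappa^2+\kappa\sqrt{T\Lambda}+\varepsilon\Lambda L\big),\qquad \delta'=CT\big(e^{-\Lambda}+\delta/\varepsilon\big).$$
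3. Both conclusions can also be achieved with seedless static mechanisms.

For $T=1$ and $\Lambda=\log(1/\delta)$, this gives $\varepsilon'=O(\varepsilon\log\frac1\delta\log\log\frac1\delta)$ and $\delta'=O(\delta/\varepsilon)$. For $T\ge\Lambda L^2$, it gives $\varepsilon'=O(T\varepsilon^2+\varepsilon\sqrt{T\Lambda})$. This is the order of the advanced composition bound [27] for the original protocol with slack $e^{-\Lambda}$.

**Theorem 5.2 (Pure privacy).** Let $\delta=0$, $0<\varepsilon\le1$, $d\ge1024$ and $n\ge d^2/\varepsilon$. Then
$$\frac{c\,d^2}{\varepsilon n}\le U_{\rm static}\le\frac{C\,d^2}{\varepsilon n}.$$

**Theorem 5.3 (Approximate privacy).** Let $\Gamma=\min\{d,\log(1/\delta)\}$ exceed a sufficiently large absolute constant. Let $0<\varepsilon\le1/\Gamma$, $\delta\le\varepsilon^8$ and $n\ge d\Gamma/\varepsilon$. Then
$$\frac{c\,d\,\Gamma}{\varepsilon n\log\Gamma}\le U_{\rm static}\le\frac{C\,d\,\Gamma}{\varepsilon n}.$$

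**Corollary 5.1 (The price of static distortion).** Let $R(\delta)$ be the infimum of all $R$ such that every $(\varepsilon_0,0)$-DP mechanism with $R\varepsilon_0\le1$ is exactly simulated by an $(R\varepsilon_0,\delta)$-DP static mechanism. Then $R(0)=\infty$, and for all sufficiently small $\delta>0$,
$$c\,\frac{\log(1/\delta)}{\log\log(1/\delta)}\le R(\delta)\le C\log(1/\delta)\log\log(1/\delta).$$

*Proof.* For the upper bound, use Theorem 5.1 with $T=1$ and $\Lambda=\log(C/\delta)$. Conversely, if $R$ is admissible, simulating the exponential mechanism with $\varepsilon_0=\varepsilon/R$ gives $U_{\rm static}\le CRd/(\varepsilon n)$. For $\delta=0$, Theorem 5.2 forces $R\ge cd$ for all large $d$. For $\delta>0$, apply Theorem 5.3 with $d=\lceil\log(1/\delta)\rceil$ and $\varepsilon=1/\Gamma$. ∎

**Remark (Smooth losses).** The pure-privacy separation also holds for smooth nonconvex losses on the unit ball of $\mathbb R^d$. Choose $2^d$ points $c_w$ in the ball at mutual distance at least $1/2$. Take a smooth radial bump $\varphi$ supported in radius $1/4$, with $0\le\varphi\le\varphi(0)=1$. Give record $x$ the loss
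$$1-\sum_w(1-x(w))\,\varphi(W-c_w).$$
Its gradient and Hessian are bounded by absolute constants. Rounding to the nearest $c_w$ never increases the loss, so static mechanisms still lose $\Omega(d^2/(\varepsilon n))$. For all bounded $O(1)$-Lipschitz losses, the exponential mechanism on a net loses only $O(d\log(\varepsilon n)/(\varepsilon n))$.

## Appendix A. Broader Impact and Limitations

Under approximate privacy, a gain from learned distortion beyond the factor in Theorem 5.1 must come from restrictions on the static baseline, such as its representation, computation or bandwidth. These restrictions matter in practice. Algorithm 1 needs the probabilities $P_D(w)$ and may have exponential dimension.

The lower bounds concern one release and nonconvex losses. Corollary 5.1 leaves a gap of $(\log\log(1/\delta))^2$, and the lower bound of Theorem 5.3 is proved only for $\varepsilon\le1/\Gamma$. None of our results certifies the particular learner of [1] as differentially private.

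## Appendix B. Analysis for Theorem 5.1

We use one elementary fact here and in Appendix E. If $P(A)\le e^\varepsilon Q(A)+\delta$ for all $A$ and $\varepsilon\le1$, then
$$P\big(dP/dQ>e^{2\varepsilon}\big)\le\frac{\delta}{1-e^{-\varepsilon}}\le\frac{2\delta}{\varepsilon}.\tag{2}$$
This follows by applying the hypothesis to the displayed event.

### B.1 The noise

**Lemma B.1.** Let $Z\sim\nu_\Lambda$, $\lambda\ge1$ and $\lambda L|\Delta|\le1/6$. Then
$$\Pr(|Z+\Delta|>2)\le e^{-\Lambda},\qquad \mathbb E\,e^{\lambda(\psi(Z+\Delta)-\psi(Z))}\le\exp\big(C_0\lambda^2\Delta^2+e^{-\Lambda}\big).$$

*Proof.* Let $\tilde Z$ have density proportional to $e^{-\psi}$ on all of $\mathbb R$. Then $\psi(\tilde Z)$ has density proportional to $e^{-t}h'(t)$. Since $h'$ decreases, $\psi(\tilde Z)$ is stochastically dominated by $\mathrm{Exp}(1)$, and so is $\psi(Z)$. Also $h(2+3\Lambda)<2$, so $\psi(2)>2+3\Lambda$.

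The formula for $h'$ gives
$$|\psi'|\le\min\{(1+\psi)^2,\ L(1+\psi)\}.$$
Hence $1+\psi$ changes by a factor of at most $2$ over distance $|\Delta|$. If $|Z+\Delta|>2$, it follows that $\psi(Z)\ge\Lambda$. This proves the first claim.

Put $\xi=\psi(\tilde Z+\Delta)-\psi(\tilde Z)$ and $a=1+\psi(\tilde Z)$. Then $|\xi|\le4|\Delta|a^2$ and $\lambda|\xi|\le a/3$. We use $e^x\le1+x+\frac12x^2e^{|x|}$ twice. Since $\mathbb Ee^{-\xi}=1$, it first gives $\mathbb E\xi\le\frac12\mathbb E[\xi^2e^{|\xi|}]$. It then gives
$$\mathbb Ee^{\lambda\xi}\le1+\lambda^2\,\mathbb E[\xi^2e^{\lambda|\xi|}]\le1+16\lambda^2\Delta^2\,\mathbb E[a^4e^{a/3}]\le1+C_0\lambda^2\Delta^2.$$
Conditioning on $|\tilde Z|\le2$ multiplies this by at most $(1-e^{-2-3\Lambda})^{-1}\le\exp(e^{-\Lambda})$. ∎

### B.2 Exactness

Fix $D$. By the Poisson mapping theorem, the points $(w_j,\tau_j(D))$ with finite second coordinate form a Poisson process of intensity $P_D\otimes\mathrm{Leb}$. Listed in increasing order of $\tau_j(D)$, their labels are therefore i.i.d. with law $P_D$. The labels are independent of the ordered times and of the attached noise variables.

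Some received coordinate is at least $3$, and every inactive one is at most $2$. So the decoder selects an active point. The rank of that point is a function of the ordered times and their noise variables. Its label thus has law $P_D$. Induction over rounds proves part 1.

### B.3 Privacy

Fix neighbors $D,D'$, a round and a history. We may assume $\varepsilon\le1/4$ and $Te^{-\Lambda}\le1$.

Write $\ell(w)=\log(P_D(w)/P_{D'}(w))$, and call $w$ *bad* if $|\ell(w)|>2\varepsilon$. By (2), bad labels have probability at most $4\delta/\varepsilon$ under each law. Call the seed *good* if no point active for $D$ or $D'$ has a bad label.

For $a>0$, the number of points with $\tau_j(D)\le e^a\tau_*(D)$ is geometric with mean $e^a$. Indeed, it is one plus a Poisson variable of mean $(e^a-1)\tau_*(D)$, and $\tau_*(D)\sim\mathrm{Exp}(1)$. So the seed is good except with probability $8e^5\delta/\varepsilon$.

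Let $\mathcal J=\{j:\tau_j(D)\le e^6\tau_*(D)\}$, $M=|\mathcal J|$ and $\Delta_j=f_j(D)-f_j(D')$. On a good seed, $\log\tau_j$ changes by at most $2\varepsilon$ at every point active for either dataset. Both minimizers are such points, so $\log\tau_*$ also changes by at most $2\varepsilon$. All these points therefore lie in $\mathcal J$.

With $\bar\ell=\min\{|\ell|,2\varepsilon\}$, the same reasoning gives $|\Delta_j|\le2\max_{i\in\mathcal J}\bar\ell(w_i)\le4\varepsilon$. Consequently, on a good seed,
$$\|\Delta\|_2^2\le\min\Big\{16M\varepsilon^2,\ 4M\sum_{j\in\mathcal J}\bar\ell(w_j)^2\Big\}.\tag{3}$$
Since $\bar\ell\le2\varepsilon$ and $\bar\ell\le3|1-e^{-\ell/2}|$, we also have $\mathbb E_{P_D}\bar\ell^2\le9\kappa^2$.

Let $\mathcal G$ be the event that the seed is good and $|Z_j+\Delta_j|\le2$ for all $j$. Lemma B.1 gives
$$\Pr(\mathcal G^c)\le8e^5\delta/\varepsilon+e^6e^{-\Lambda}.\tag{4}$$
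On $\mathcal G$, the log-likelihood ratio of the release generated from $D$ is
$$\Xi=\sum_j\big(\psi(Z_j+\Delta_j)-\psi(Z_j)\big).$$

Let $1\le\lambda\le c/(\varepsilon L)$. Choose $c\le1/24$ small enough that $16C_0\lambda^2\varepsilon^2+e^{-\Lambda}\le e^{-7}$. Lemma B.1, (3) and $e^x\le1+xe^x$ yield
$$\mathbb E[e^{\lambda\Xi}\mathbf 1_{\mathcal G}]\le1+\mathbb E\Big[\Big(4C_0\lambda^2M\sum_{j\in\mathcal J}\bar\ell(w_j)^2+Me^{-\Lambda}\Big)\exp(e^{-7}M)\Big].$$
Given $M$, the labels in $\mathcal J$ are i.i.d. with law $P_D$. As $M$ is geometric with mean $e^6$, the expectation $\mathbb E[M^2\exp(e^{-7}M)]$ is finite. Hence
$$\mathbb E[e^{\lambda\Xi}\mathbf 1_{\mathcal G}]\le\exp\big(C_1(\lambda^2\kappa^2+e^{-\Lambda})\big).\tag{5}$$

Bounds (4) and (5) hold conditionally on every history. Messages of other parties contribute nothing to the likelihood ratio. Multiply (5) over the rounds and apply Markov's inequality. Except with probability $CT(e^{-\Lambda}+\delta/\varepsilon)$, the total log-likelihood ratio is at most
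$$C_1T\lambda\kappa^2+\Lambda/\lambda.$$
Taking $\lambda$ to be the point of $[1,c/(\varepsilon L)]$ nearest to $\sqrt{\Lambda/T}/\kappa$ proves part 2.

### B.4 Removing the seed

Fix this $\lambda$ and one mechanism of the protocol. Parts 1 and 2 used only the means of finitely many integrable functions of $\omega$:

- the conditional probability of each output under each dataset;
- the conditional versions of the left sides of (4) and (5), for each ordered pair of neighbors.

The mean of a finite-dimensional random vector lies in the convex hull of its range. So a seed law with finite support $\{\omega_1,\dots,\omega_S\}$ has the same means.

Use the encoder $(f(D,\omega_1),\dots,f(D,\omega_S),0)$. To generate the noise, draw an index $i$ from the new seed law and put $i$ in the last coordinate. Put the original noise in block $i$, and independent Laplace noise in all other blocks. The decoder reads $i$ and decodes block $i$. For a large enough Laplace scale, the other blocks add at most $\varepsilon/T$ to the log-likelihood ratio in each round. This proves part 3. ∎

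## Appendix C. Common Analysis for Theorems 5.2 and 5.3

### C.1 A property of every static mechanism

In the lower bounds, $P_D$ denotes the law of the whole release $Y$. For a function $\sigma$ of the seed, write $A+\sigma=\{(\omega,y+\sigma(\omega)):(\omega,y)\in A\}$. Abbreviate $f(D,\cdot)$ to $f_D$.

**Lemma C.1.** Let a static mechanism be $(\varepsilon,\delta)$-DP. Let $D,D'$ differ in at most $r$ records, and put $\sigma=f_{D'}-f_D$. Then $P_{D'}(A+\sigma)=P_D(A)$. Moreover, every mixture $Q$ of release laws satisfies
$$Q(A+\sigma)\le e^{r\varepsilon}\big(Q(A)+r\delta\big).$$

*Proof.* If $\nu$ is the law of $(\omega,Z)$, then $P_D(A)=\nu(A-f_D)$. This gives the identity. Group privacy, applied to the event $B+f_{D'}$, gives $\nu(B+\sigma)\le e^{r\varepsilon}(\nu(B)+r\delta)$ for every $B$. Taking $B=A-f_{D''}$ proves the inequality for $Q=P_{D''}$, for any dataset $D''$. Now average over $D''$. ∎

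**Lemma C.2.** Suppose $\delta=0$. Let $X$ be a finitely valued random variable, and let $D(X),D'(X)$ always differ in at most $r$ records. Their releases $Y,Y'$ satisfy
$$|I(X;Y)-I(X;Y')|\le r\varepsilon.$$

*Proof.* Let $Q$ be the law of $Y$, and put $\sigma=f_{D'(X)}-f_{D(X)}$. The variational bound on mutual information and invariance of relative entropy under bijections give
$$I(X;Y')\le\mathbb E\,\mathrm{KL}(P_{D'(X)}\,\|\,Q)=\mathbb E\,\mathrm{KL}\big(P_{D(X)}\,\|\,Q(\cdot+\sigma)\big).$$
By Lemma C.1, $Q(\cdot+\sigma)\ge e^{-r\varepsilon}Q$. The right side is thus at most $I(X;Y)+r\varepsilon$. The other direction is symmetric. ∎

### C.2 The upper bounds

**Lemma C.3.** Let $(\pi_D)$ be an $(\varepsilon_0,0)$-DP mechanism with full support on $\{0,1\}^d$, and let $0<\beta<1$. It can be simulated within total variation $\beta$ by:

- (a) a static $(8d\varepsilon_0/\beta^2,\,0)$-DP mechanism;
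- (b) a static $(16\varepsilon_0\log(2/\delta)/\beta,\,\delta)$-DP mechanism, provided $\varepsilon_0\le\beta/8$.

*Proof.* The seed consists of independent $E_w\sim\mathrm{Exp}(1)$. Put $q_w=\log\pi_D(w)-\log E_w$. Each $q_w$ has sensitivity $\varepsilon_0$, and the maximizer of $q$ has law $\pi_D$. The maximizer leads by at least $\gamma$ with probability
$$\sum_w\frac{\pi_D(w)e^{-\gamma}}{\pi_D(w)e^{-\gamma}+1-\pi_D(w)}\ge e^{-\gamma}\ge1-\gamma.$$

(a) Encode $f_i=\max_{w_i=1}q_w-\max_{w_i=0}q_w$ for $i\le d$. This has $\ell_\infty$-sensitivity $2\varepsilon_0$. Noise with density proportional to $\exp(-4d\|z\|_\infty/\beta^2)$ gives the stated privacy and has $\mathbb E\|Z\|_\infty=\beta^2/4$. The received signs identify the maximizer whenever the lead is at least $\beta/2$ and $\|Z\|_\infty<\beta/2$. Each condition fails with probability at most $\beta/2$.

(b) Encode $f_w=(q_w-\max_{w'\ne w}q_{w'})_+$. Add independent Laplace noise of scale $b=\beta/(4\log(2/\delta))$, conditioned on $(-\beta/2,\beta/2)$. The largest received coordinate is the maximizer whenever the lead is at least $\beta$.

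Between neighbors at most two coordinates change, each by at most $2\varepsilon_0\le\beta/4$. Except with probability $2e^{-\beta/(4b)}=\delta$, both noise values have magnitude below $\beta/4$. The log-likelihood ratio is then at most $4\varepsilon_0/b$. ∎

Apply the lemma to the exponential mechanism, with $\beta=0.1$ and $\varepsilon_0=c\varepsilon/\min\{d,\log(2/\delta)\}$. The utility loss is $O(d/(\varepsilon_0n))$ with probability at least $0.8$. This proves the upper bounds in Theorems 5.2 and 5.3.

## Appendix D. Analysis for Theorem 5.2

The hard dataset contains a pointer and a table. A good model must approximately follow the pointer and report the row it reaches. By Lemma C.2, moving the pointer barely changes what is revealed about the table. We show that this forces the release to reveal too much.

### D.1 The instance

Let $m=8\lfloor d/16\rfloor\ge512$, $s=\lfloor m/(512\varepsilon)\rfloor\ge1$ and $u=s\varepsilon\le m/512$. Write the first $2m$ bits of a model as $(v,a)$, with $v,a\in V=\{0,1\}^m$.

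Draw a pointer $b\in V$ and table rows $X_v\in V$, for $v\in V$, independently and uniformly. For each $i\le m$, the dataset contains $s$ copies of each of the records
$$(v,a)\mapsto\mathbf 1[v_i\ne b_i],\qquad (v,a)\mapsto\mathbf 1[a_i\ne X_{v,i}].$$
The remaining $n-2ms\ge0$ records are zero. With $\rho$ denoting Hamming distance,
$$\mathcal L_D(v,a)=\frac sn\big(\rho(v,b)+\rho(a,X_v)\big),$$
and the minimum is zero.

Suppose that a static $(\varepsilon,0)$-DP mechanism has utility loss at most $sm/(8n)$ with probability at least $2/3$. Since $sm\ge cd^2/\varepsilon$, it suffices to derive a contradiction.

### D.2 Information about sets of rows

Let $Y_b$ be the release for a fixed pointer $b$. For $U\subseteq V$, put $G_b(U)=I(X_U;Y_b)$. Changing the table changes at most $ms$ records, so
$$0\le G_b(U)\le mu.\tag{6}$$
We have $G_b(U)=I(X;Y_b)-I(X;Y_b\mid X_U)$. Applying Lemma C.2 to both terms gives
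$$|G_b(U)-G_{b'}(U)|\le2u\quad\text{when }\rho(b,b')=1.\tag{7}$$

For $\mathbf p\in[0,1]^V$, let $\Psi_b(\mathbf p)=\mathbb E\,G_b(U)$, where $U$ contains each $v$ independently with probability $p_v$. The function $\Psi_b$ inherits (6) and (7). Since rows are independent,
$$\partial_v\Psi_b(\mathbf p)=\mathbb E\,I\big(X_v;\,Y_b,X_{U\setminus\{v\}}\big).$$
This is nonnegative and nondecreasing in every coordinate of $\mathbf p$. Writing $B(b,r)$ for the Hamming ball, define
$$F(r,q)=\mathbb E_b\sum_{v\in B(b,r)}\partial_v\Psi_b\big(q\mathbf 1_{B(b,r)}\big).$$

**Lemma D.1.** $F(m/8,0)\ge m/8$.

*Proof.* Let $K_v$ be the relative entropy of the posterior of $X_v$, given $(b,Y_b)$, from the uniform law. Then $F(m/8,0)=\mathbb E\sum_{v\in B(b,m/8)}K_v$.

Let $(\hat v,\hat a)$ be the decoded model. Success requires $\hat v\in B(b,m/8)$ and $X_{\hat v}\in B(\hat a,m/8)$. By Hoeffding's inequality, the latter ball has uniform measure at most $e^{-m/4}$. If its posterior probability is $p$, data processing gives $K_{\hat v}\ge pm/4-\log2$. All $K_v$ are nonnegative, so
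$$F(m/8,0)\ge\tfrac23\cdot\tfrac m4-\log2\ge m/8.\qquad∎$$

**Lemma D.2.** If $r+1\le m/4$, $\eta>0$ and $0\le q\le 1-\eta$, then
$$F(r+1,q+\eta)\ge3F(r,q)-16u/\eta.$$

*Proof.* For a pointer $b$ and a coordinate $i$, let $S$ be the set of $v$ that differ from $b$ in at most $r$ coordinates other than $i$. Then $B(b,r)\subseteq S\subseteq B(b,r+1)$. Split $S$ into $S^+$, where $v_i=b_i$, and $S^-$, where $v_i\ne b_i$. Put
$$\Delta^\pm(b,i)=\Psi_b(q\mathbf 1_S+\eta\mathbf 1_{S^\pm})-\Psi_b(q\mathbf 1_S).$$

Flipping $b_i$ preserves $S$ and exchanges $S^+$ with $S^-$. By (7), $\Delta^+(b,i)\le\Delta^-(b\oplus e_i,i)+4u$. Averaging over uniform $b$ and $i$ gives
$$\mathbb E\Delta^+\le\mathbb E\Delta^-+4u.$$

Monotonicity of the partial derivatives gives
$$\Delta^+\ge\eta\sum_{v\in S^+}\partial_v\Psi_b\big(q\mathbf 1_{B(b,r)}\big),\qquad \Delta^-\le\eta\sum_{v\in S^-}\partial_v\Psi_b\big((q+\eta)\mathbf 1_{B(b,r+1)}\big).$$
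Each $v\in B(b,r)$ lies in $S^+$ for at least $3m/4$ values of $i$. Each $v\in B(b,r+1)$ lies in $S^-$ for at most $m/4$ values. Therefore
$$\tfrac34\eta F(r,q)\le\tfrac14\eta F(r+1,q+\eta)+4u.\qquad∎$$

### D.3 Completing the proof

Put $q_0=0$ and $q_{j+1}=q_j+2^{-j-2}$, so that $q_j\le1/2$. Since $64u\le m/8$, the two lemmas give by induction
$$F(m/8+j,\ q_j)\ge2^j\,m/8\qquad(0\le j\le m/8).$$

On the other hand, $q\mapsto\Psi_b(q\mathbf 1_{B(b,r)})$ is convex and takes values in $[0,mu]$. Its derivative at any $q\le1/2$ is thus at most $2mu\le m^2/256$, and the same bound holds for $F(r,q)$. Taking $j=m/8$ gives $2^{m/8}\le m/32$, which is false. ∎

## Appendix E. Analysis for Theorem 5.3

We first treat one block of $k$ candidate models and $n_0$ records. Densities are taken with respect to $\sum_DP_D$.

### E.1 Two consequences of privacy

**Lemma E.1.** Let $x_1,\dots,x_{n_0}\in\{0,1\}^k$ have independent entries $x_{i,y}\sim\mathrm{Bernoulli}(\theta_y)$, with $\theta\in[1/4,3/4]^k$. Let $Y$ be an $(\varepsilon,\delta)$-DP release with $\varepsilon\le1/4$, and let $\bar p$ be its marginal density. Then:

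- (a) $\Pr\big(p_D(Y)>e^a\bar p(Y)\big)\le e^{10n_0\varepsilon^2-a}+4n_0\delta/\varepsilon^3$ for every $a$;
- (b) the Fisher information of $Y$ about $\theta$ has trace at most $25n_0^2\varepsilon^2+64n_0^2k\delta$.

*Proof.* (a) Put $R_i=p(Y\mid x_{\le i})/p(Y\mid x_{<i})$, so that $\prod_iR_i=p_D(Y)/\bar p(Y)$. Let $\mu$ be the law of $(x_{\le i},Y)$. Let $\mu'$ be the law obtained by replacing $x_i$ with an independent copy while keeping $Y$. These laws satisfy the DP inequality in both directions, and $R_i=d\mu/d\mu'$.

Put $b_i=\mu'(R_i<e^{-2\varepsilon}\mid x_{<i},Y)$. By (2), both $\mu(R_i>e^{2\varepsilon})$ and $\mathbb Eb_i$ are at most $2\delta/\varepsilon$. So the event $\mathcal G_i=\{R_i\le e^{2\varepsilon},\ b_i\le\varepsilon^2\}$ fails with probability at most $4\delta/\varepsilon^3$.

For $x\ge0$,
$$x^2\mathbf 1[x\le e^{2\varepsilon}]\le2x-1+(x-1)^2\mathbf 1[x\le e^{2\varepsilon}].$$
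Since $\mathbb E_{\mu'}[R_i\mid x_{<i},Y]=1$, this gives
$$\mathbb E_\mu[R_i\mathbf 1_{\mathcal G_i}\mid x_{<i},Y]=\mathbb E_{\mu'}[R_i^2\mathbf 1_{\mathcal G_i}\mid x_{<i},Y]\le1+(e^{2\varepsilon}-1)^2+\varepsilon^2\le e^{10\varepsilon^2}.$$
Multiply over $i$ and apply Markov's inequality.

(b) The score $S_i$ of record $i$ has entries $(x_{i,y}-\theta_y)/(\theta_y(1-\theta_y))$. They are independent and centered, bounded by $4$, and have variance at most $16/3$. With $\phi(Y)=\mathbb E[\sum_iS_i\mid Y]$, the trace is
$$\mathcal I=\mathbb E\|\phi(Y)\|^2=\sum_i\mathbb E\langle\phi(Y),S_i\rangle.$$

Let $Y'$ be a release after resampling record $i$, and put $G'=\langle\phi(Y'),S_i\rangle$. Then $\mathbb EG'=0$ and $\mathbb E|G'|\le\sqrt{16\mathcal I/3}$. Both inner products are bounded by $16n_0k$. Applying privacy to their positive and negative parts gives
$$\mathbb E\langle\phi(Y),S_i\rangle\le2\varepsilon\,\mathbb E|G'|+32n_0k\delta.$$
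Thus $\mathcal I\le5n_0\varepsilon\sqrt{\mathcal I}+32n_0^2k\delta$, which implies (b). ∎

### E.2 One block

Put $H=\log k$. Draw $t_1,\dots,t_k$ independently with density proportional to $e^{-t}$ on $[0,H]$. Generate records as in Lemma E.1, with $\theta_y=3/4-t_y/(2H)$. Candidates with large $t_y$ have small loss.

**Lemma E.2.** Let $H$ be sufficiently large. Suppose
$$\varepsilon\le1/H,\qquad \delta\le\varepsilon^4e^{-2H},\qquad n_0\le \frac{H^2}{100\,\varepsilon\log H}.$$
Then the output $\hat y$ of any static $(\varepsilon,\delta)$-DP mechanism satisfies $\Pr(t_{\hat y}\ge0.9H)\le9/H$.

*Proof.* Let $\bar P_t$ be the law of the release given $t$. Let $Q_y$ be its average over $t_y$, with the other coordinates fixed. Write $\bar p_t$ and $q_y$ for their densities. Put $A_y=\{\hat y=y\}$, $J=3\log H$ and $r=\lceil H/(10\varepsilon)\rceil$.

*Step 1: a candidate that can be selected remains detectable after it is made worse.* Fix $t$ with $t_y\ge0.9H$, and put $t'=t-Je_y$. Couple datasets $D,D'$ generated from $t,t'$ so that they differ in $\mathrm{Bin}(n_0,J/(2H))$ records. The mean is at most $r/6$. By a Chernoff bound, they differ in more than $r$ records with probability at most $2^{-r}$.

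When they differ in at most $r$ records, put $A'=A_y+f_{D'}-f_D$. Lemma C.1 gives
$$P_{D'}(A')=P_D(A_y),\qquad Q_y(A')\le e^{0.1H+1}\big(Q_y(A_y)+r\delta\big).$$
Let $E=\{\bar p_{t'}>4q_y\}$. Then
$$P_{D'}(A')\le P_{D'}(E)+P_{D'}\big(p_{D'}>e^{H/4}\bar p_{t'}\big)+4e^{H/4}Q_y(A').$$

Average over the coupling. The first term becomes $\bar P_{t'}(E)\le4\,\mathrm{Hel}^2(\bar P_{t'},Q_y)$, and Lemma E.1(a) bounds the second. We obtain
$$\bar P_t(A_y)\le4\,\mathrm{Hel}^2(\bar P_{t-Je_y},Q_y)+4e^{0.35H+1}Q_y(A_y)+\gamma,\tag{8}$$
where
$$\gamma=2^{-r}+e^{10n_0\varepsilon^2-H/4}+4n_0\delta/\varepsilon^3+4e^{0.35H+1}r\delta.$$
The hypotheses give $r\ge H^2/10$ and $10n_0\varepsilon^2\le H/(10\log H)$. They also bound both $n_0\delta/\varepsilon^3$ and $r\delta$ by $H^2e^{-2H}$. Hence $\gamma\le e^{-0.2H}$ for large $H$.

*Step 2: few candidates can be detectable.* For $g$ with $g(0)=0$, integration by parts gives
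$$\int_0^Hg^2e^{-t}\,dt\le2\int_0^Hgg'e^{-t}\,dt.$$
By Cauchy–Schwarz, every smooth $g$ therefore satisfies $\mathrm{Var}\,g(t_y)\le4\,\mathbb Eg'(t_y)^2$. Together with convexity of squared Hellinger distance, this gives
$$\sum_y\mathbb E\,\mathrm{Hel}^2(\bar P_t,Q_y)\le2\sum_y\mathbb E\int\mathrm{Var}_{t_y}\sqrt{\bar p_t}\le8\sum_y\mathbb E\int\big(\partial_{t_y}\sqrt{\bar p_t}\big)^2.$$
The right side is twice the expected trace of the Fisher information about $t$. Since $k\delta\le\varepsilon^2$, Lemma E.1(b) yields
$$\sum_y\mathbb E\,\mathrm{Hel}^2(\bar P_t,Q_y)\le\frac{2\cdot89\,n_0^2\varepsilon^2}{4H^2}\le2H^2.\tag{9}$$

*Step 3: summation.* Multiply (8) by $\mathbf 1[t_y\ge0.9H]$, take expectations, and sum over $y$. The left side becomes $\Pr(t_{\hat y}\ge0.9H)$.

The prior density at $t_y$ is $e^{-J}=H^{-3}$ times the density at $t_y-J$. By a change of variables and (9), the first term contributes at most $8/H$.

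Next, $\Pr(t_y\ge0.9H)\le e^{-0.9H}$. The law $Q_y$ does not depend on $t_y$, and $\sum_y\mathbb EQ_y(A_y)=1$. So the second term contributes at most $4e^{1-0.55H}$.

The third term contributes at most $ke^{-0.9H}\gamma\le e^{-0.1H}$. The total is at most $9/H$ for large $H$. ∎

### E.3 Completing the proof

Put $m=\lfloor\Gamma/4\rfloor$, $k=2^m$ and $n_0=\lfloor H^2/(100\varepsilon\log H)\rfloor$. Then $H\le\Gamma/4\le1/\varepsilon$. Both $\varepsilon^4$ and $e^{-2H}$ are at least $\sqrt\delta$, so Lemma E.2 applies.

Divide the model into $B=\lfloor d/m\rfloor$ blocks of $m$ bits, ignoring leftover bits. Give each block an independent copy of the construction, with $n_0$ records whose losses depend only on that block. Set the remaining $n-Bn_0\ge0$ records to zero.

Conditioned on the records of the other blocks, the mechanism is static and $(\varepsilon,\delta)$-DP for a given block. For that block, each of the following holds with probability tending to one as $H\to\infty$:

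- $t_{\hat y}<0.9H$, by Lemma E.2.
- $\max_yt_y\ge0.95H$, since $k\Pr(t_y\ge0.95H)\to\infty$.
- All $k$ empirical means are within $1/160$ of their $\theta_y$, by Hoeffding's inequality and $n_0\ge H^3/(200\log H)$.

Together these imply that the block contributes at least $n_0/(80n)$ to the utility loss. For large $\Gamma$, this has probability at least $0.9$ for each block. By Markov's inequality, it holds for at least half the blocks with probability at least $0.8$.

Utility losses are nonnegative and add over blocks. Averaging over the random dataset therefore gives
$$U_{\rm static}\ge\frac{Bn_0}{160\,n}\ge\frac{c\,d\,\Gamma}{\varepsilon n\log\Gamma}.\qquad∎$$
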